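# Attention-Only Transformers Learn Their Subspaces via Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention-only transformer can be read as an unrolled denoiser for tokens near a union of subspaces, with one head per subspace. This reading presupposes that the heads hold the correct subspaces, whereas in practice they start at random and are trained. We determine when training finds them. We consider an $L$-layer softmax subspace self-attention network with exactly $K$ heads shared across layers. Its tokens come from a mixture of $K$ orthogonal low-rank Gaussians with any noise level $\delta\in(0,1)$. In high dimension, the global minimizers of the denoising loss are exactly the true subspaces, and end-to-end gradient flow from random initialization has a sharp depth threshold. Let $\eta$ be the step size of a layer and $\tau$ the attention that a clean token pays to itself. If $(1+\eta\tau)^L>1+(K-1)\delta^2$, then with probability tending to one, *each head converges exactly to a different true subspace*, and every trained layer multiplies the signal-to-noise ratio by $1+\eta\tau+o(1)$. If the inequality is reversed, every head stays evenly spread over all subspaces forever.

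## 1 Introduction

White-box transformers are built by unrolling an iterative algorithm, so that each layer and each parameter has a stated purpose [2, 3]. Their attention heads are parameterized by bases of subspaces, and these subspaces are meant to be the ones near which the tokens lie. The interpretability of a trained network rests on this correspondence.

Wang et al. [1] reduced the design to attention and skip connections. For tokens from a noisy mixture of low-rank Gaussians, they established a linear rate of improvement of the signal-to-noise ratio (SNR) across layers, using a thresholded softmax and small noise. Their theorem gives the true bases to the network. In their experiments, the bases are instead learned by backpropagation, and some trained heads appear to respond to individual concepts.

No theory connects the network with known bases to the trained one, and the connection could fail. The loss is nonconvex, and a random head overlaps almost equally with all subspaces. Two heads might select the same subspace, or one head might remain a blend of several. We therefore study the following question:

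> *Does end-to-end training from random initialization turn an attention-only transformer into the subspace denoiser that it was designed to be?*

### 1.1 Related Works

**Attention as a denoiser.** Smart et al. [4] constructed one-layer in-context denoisers. Gabet et al. [5] represented Bayes denoisers of two-component Gaussian mixtures by infinite-context attention and examined their learnability numerically. Li et al. [6] proved that gradient descent trains a one-layer, single-head transformer to denoise a mixture with orthogonal means. The components of our mixture all have mean zero, and we train several heads through several layers.

**Specialization of attention heads.** Chen et al. [7] proved that the heads of one softmax layer divide regression tasks among themselves, starting from a structured initialization. Staged specialization has also been analyzed in one-layer models of token retrieval [8] and sparse attention patterns [9]. Maulen-Soto et al. [10] showed that two simplified heads can learn cluster centroids. These results do not cover the subspace heads of [1, 2], even for one layer.

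**Learning unions of subspaces and mixtures.** The $K$-subspaces method converges from a suitable warm start [11]. For diffusion models on subspace mixtures, the loss minimizers [12] and local convergence [13] have been studied. For Gaussian mixtures, randomly initialized EM with the correct number of components can fail with high probability [14], and recent global guarantees use extra components [15, 16]. Our result needs neither a warm start nor extra heads.

**High-dimensional training dynamics.** We borrow the use of overlaps as summary statistics from Ben Arous et al. [17]. Recovery of components one at a time, in an order set by the initial overlaps, also occurs in multi-spiked tensor PCA [18]. Our comparison flow is Brockett's double-bracket flow [19], and our last step is an invariant-cone version of saddle avoidance [20].

### 1.2 Our Contributions

- **Global convergence of end-to-end training.** Above a depth threshold, gradient flow on the exact softmax network converges from random initialization to a global minimizer, at which the heads equal the true subspaces up to a permutation (Theorem 1). All heads are trained together on one loss. To our knowledge, this is the first such guarantee for a white-box transformer.

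- **A sharp threshold and a sharp learning time.** Below the threshold, the same minimizers exist but training never approaches them. Above it, the heads remain unspecialized until a deterministic time $T$, and all of them specialize within a window of length $o(T)$.

- **Denoising with learned bases.** The trained network attains the per-layer gain $1+\eta\tau$ of [1] up to $o(1)$ (Corollary 1). Stochastic gradient descent finds such a network with polynomially many samples and steps (Corollary 2).

**Notation.** We write $[n]=\{1,\dots,n\}$. For a matrix $X$, the spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. We set $|X|=\|X\|_F/\sqrt p$, where $p$ is the subspace dimension. For a tuple of matrices, $|X|^2=\sum_k|X_k|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $N$ or $p$.

## 2 Technical Approach and Justification

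### 2.1 A Model for Token Representations

We use the balanced orthogonal model of [1], restricted to the span of the data.

**Definition 1.** Let $d=Kp$, and let $\Pi_1,\dots,\Pi_K$ be the projections onto mutually orthogonal $p$-dimensional subspaces of $\mathbb R^d$. Partition $[N]$ into sets $C_1,\dots,C_K$ of size $N/K$. A context $Z^{(0)}=[z_1,\dots,z_N]$ has independent columns
$$z_i\sim\mathcal N(0,\Sigma_a),\qquad \Sigma_a=\Pi_a+\delta^2(I-\Pi_a),\qquad i\in C_a .$$
The clean context $Z^\star$ has columns $\Pi_az_i$ for $i\in C_a$.

Let $Z_a$ consist of the columns of $Z$ indexed by $C_a$. As in [1], define
$$\mathrm{SNR}(Z_a)=\frac{\|\Pi_aZ_a\|_F}{\|(I-\Pi_a)Z_a\|_F}.$$

### 2.2 The Unrolled Network

Head $k\in[K]$ has a trainable matrix $U_k\in\mathbb R^{d\times p}$ with orthonormal columns. Write $P_k=U_kU_k^T$. Given $\eta>0$ and $\tau\in(0,1)$, the layers $l=0,\dots,L-1$ are
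$$Z^{(l+1)}=c\Big(Z^{(l)}+\eta\sum_{k=1}^KP_kZ^{(l)}\,\mathrm{softmax}\Big(\frac bp\,Z^{(l)T}P_kZ^{(l)}\Big)\Big),\tag{1}$$
where the softmax acts on columns and
$$c=\frac1{1+\eta\tau},\qquad b=\log\frac{\tau(N-1)}{1-\tau}.$$
Neither constant depends on the subspaces or the noise level. They have the following meaning.

- **The temperature.** In high dimension, distinct tokens are nearly orthogonal. A token with energy $v=\|P_kz\|^2/p$ therefore attends to itself with weight close to
$$g(v)=\frac{e^{bv}}{e^{bv}+N-1}.\tag{2}$$
We call this weight a *gate*. The choice of $b$ gives $g(1)=\tau$. Logit scales of order $\log N$ are known to be critical for long-context attention [21].

- **The normalization.** The factor $c$ keeps a clean token at its original scale. The rescaled tokens $c^{-l}Z^{(l)}$ obey the iteration $Z\mapsto Z+\eta\,\mathrm{MSSA}(Z)$ of [1], where MSSA is multi-head subspace self-attention with logits multiplied by $bc^{2l}/p$. Rescaling does not affect the SNR.

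### 2.3 Learning the Bases via Backpropagation

The population denoising loss is a smooth function of $P=(P_1,\dots,P_K)$:
$$\mathcal L(P)=\frac K{Np}\,\mathbb E\,\|Z^{(L)}-Z^\star\|_F^2 .$$
We draw the $U_k(0)$ independently and uniformly at random, and run
$$\dot U_k=-\frac p2\,(I-U_kU_k^T)\,\nabla_{U_k}\mathcal L,\qquad k\in[K].\tag{3}$$
Equivalently, $\dot P=-\nabla\mathcal L(P)$ on the product $\mathcal M$ of $K$ Grassmannians with the metric $|\cdot|$. No constraint or penalty keeps different heads apart.

We measure progress by the overlaps
$$m_{ak}=\operatorname{tr}(\Pi_aP_k)/p\in[0,1],\qquad \sum_am_{ak}=1,\qquad |P_k-\Pi_a|^2=2(1-m_{ak}).$$
For a permutation $\pi$ of $[K]$, let $P^\pi=(\Pi_{\pi(1)},\dots,\Pi_{\pi(K)})$.

## 3 Main Results

Fix $K\ge2$, $L\ge1$, $\delta\in(0,1)$, $\eta>0$ and $\tau\in(0,1)$, and put $\alpha=(1-\delta^2)(1-1/K)\in(0,1)$. We let $N,p\to\infty$ so that, for some fixed $\varepsilon_0>0$,
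$$N^{\alpha+\varepsilon_0}\le p\le\exp(N^{o(1)}).\tag{4}$$
This range includes every regime in which the context length is proportional to the dimension.

### 3.1 Subspace Recovery via Gradient Flow

**Theorem 1.** *There is a constant $\nu>0$ such that the following statements hold under (4).*

*(i) For all large $N$, the global minimizers of $\mathcal L$ are exactly the $K!$ points $P^\pi$.*

*(ii) Suppose that $(1+\eta\tau)^L>1+(K-1)\delta^2$. There is a deterministic time $T\asymp N^\alpha\log p/\log^2N$ with the following property. For every fixed $\varepsilon\in(0,1)$, with probability tending to one, there is a permutation $\pi$ such that*
$$\lim_{t\to\infty}P(t)=P^\pi,$$
$$\max_{a,k}|m_{ak}(t)-1/K|\le p^{-\varepsilon/2}\ \text{ for } t\le(1-\varepsilon)T,\qquad |P(t)-P^\pi|\le N^{-\nu}\ \text{ for } t\ge(1+\varepsilon)T .$$

*(iii) Suppose that $(1+\eta\tau)^L<1+(K-1)\delta^2$. With probability tending to one,*
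$$\sup_{t\ge0}\ \max_{a,k}|m_{ak}(t)-1/K|\le N^{-\nu}.$$

Appendix A contains the proof. Three points help to interpret the theorem.

- **Depth makes the subspaces learnable.** Opening a gate passes both signal and noise. For a random head, this lowers the loss precisely when $c^L(1+(K-1)\delta^2)<1$. In that case, a slightly larger overlap opens the gate further and reinforces itself. Every noise level below one and every step size satisfy the condition at sufficient depth.

- **Heads take turns.** The overlaps of a head leave $1/K$ slowly and then accelerate, so the heads specialize one at a time. Once a head holds a subspace, the signal in that subspace is fully reconstructed. Further heads could only add noise there, and the gradient repels them. Each head thus takes the available subspace with which it had the largest initial overlap.

- **The main difficulty.** The initial asymmetry between subspaces has size $1/p$. It can be far smaller than the interaction between heads and the error of replacing softmax by (2). We show that these errors cannot determine the outcome, because their asymmetric parts have mean zero and concentrate below the scale of the growing asymmetry (Lemma 5).

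### 3.2 Denoising via the Trained Transformer

**Corollary 1.** *In case (ii), apply the network with bases $P(t)$, where $t\ge(1+\varepsilon)T$, to a fresh context. With probability tending to one,*
$$\mathrm{SNR}(Z_a^{(l+1)})=(1+\eta\tau+o(1))\,\mathrm{SNR}(Z_a^{(l)}),\qquad a\in[K],\ 0\le l<L .$$
*In case (iii), the factor is $1+o(1)$ at any training time.*

**Corollary 2.** *In case (ii), run Riemannian stochastic gradient descent on $\mathcal M$ with step size $p^{-4}$ and fresh minibatches of $p^{14}$ contexts. With probability tending to one, the iterate after $\lceil2Tp^4\rceil$ steps is within $N^{-\nu}$ of some $P^\pi$, and it has the SNR gain in Corollary 1.*

Both corollaries are proved in Appendix B. We have not optimized the exponents in Corollary 2.

## 4 Conclusion

On the data model that motivates the attention-only transformer, the correspondence between heads and subspaces follows from training once the network is deep enough. The result assumes orthogonal balanced subspaces, fixed $K$ and $L$, bases shared across layers, and the range (4). In this range, attention acts mainly through the weight that each token gives to itself, as it does in the analysis of [1]. The value of the threshold is specific to the normalization in (1), and we do not treat equality at the threshold. Layer-dependent bases, overlapping subspaces and much longer contexts remain open.

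## A Proof of Theorem 1

We write $\tilde O(x)$ for a quantity of size at most $N^{o(1)}x$. By (4), $\log p=\tilde O(1)$. A quantity is *negligible*, written $\mathsf{negl}$, if it is $O(N^{-\nu})$ for some constant $\nu>0$. The exponent may decrease finitely many times. Matrix errors are measured in $|\cdot|$.

For a function $F$ on $\mathcal M$, let $[F]$ be the largest of $|F|$, $|\nabla F|$ and the operator norm of its Riemannian Hessian, all at the point considered. Then $[FF']\lesssim[F][F']$. The gradient in head $k$ is $\nabla_k$.

Set
$$v(m)=m+\delta^2(1-m),\quad \kappa=(1-\delta^2)b,\quad g_{ak}=g(v(m_{ak})),\quad g_0=g(v(1/K)).$$
For $v\le1$ we have $g(v)\asymp e^{-b(1-v)}$. Hence $g_{ak}\asymp e^{-\kappa(1-m_{ak})}$ and $g_0\asymp N^{-\alpha}$. The $n$-th derivative of $g$ is $O(b^ng)$. Finally, put
$$r(m)=m-c^Lv(m),\quad f(m)=2\eta c^Lr(m)\,g(v(m)),\quad h(m)=2\eta c^{2L}\delta^2(1-m)\,g(v(m)).$$
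The function $r$ is increasing, and $r_0=r(1/K)$ is positive in case (ii) and negative in case (iii).

### A.1 Preliminary Results

**Geometry.** The gradient of $m_{ak}$ in head $k$ is
$$V_a(P_k)=\Pi_aP_k+P_k\Pi_a-2P_k\Pi_aP_k .$$
These fields are bounded and $6$-Lipschitz, and $\sum_aV_a=0$. Their Gram matrix is
$$G_{aa'}(P_k)=2\cdot\mathbf 1_{\{a=a'\}}m_{ak}-\tfrac2p\operatorname{tr}(P_k\Pi_aP_k\Pi_{a'}).$$
Its off-diagonal entries are nonpositive. Let $H=I-\mathbf 1\mathbf 1^T/K$ and $\gamma=2(K-1)/K^2$.

Unit-speed geodesics have the form $e^{t\Omega_k}P_ke^{-t\Omega_k}$, with $\Omega_k$ skew and $\sum_k\|\Omega_k\|_F^2=p$. Along such a geodesic, any word $W$ of bounded length in the $P_k$ and $\Pi_a$ satisfies
$$\|W\|\le1,\qquad\|\dot W\|_F\lesssim\sqrt p,\qquad\|\ddot W\|_*\lesssim p.\tag{5}$$
In particular, $[\operatorname{tr}(W)/p]\lesssim1$.

For $x\in\mathbb R^K$, let $Q_k(x)$ be the projection onto $(\sum_ae^{x_a}\Pi_a)\operatorname{range}P_k(0)$. Differentiation gives $\partial_{x_a}Q_k=V_a(Q_k)$. Thus, if $\dot P_k=\sum_aw_a(t)V_a(P_k)+\mathcal E(t)$ on $[t_0,t_1]$, Grönwall's inequality gives
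$$\Big|P_k(t_1)-Q_k\Big(x+\int w\Big)\Big|\le e^{6\int\|w\|_1}\Big(|P_k(t_0)-Q_k(x)|+\int|\mathcal E|\Big).\tag{6}$$

**Lemma 1 (initialization).**

*(i) If $|\nabla F|\le B$ on $\mathcal M$, then $\operatorname{Var}F(P(0))\lesssim B^2/p^2$.*

*(ii) The matrix $\Xi_N=(p(m_{ak}(0)-1/K))_{a,k}$ converges in law to a Gaussian $\Xi$ that has a density on $(\mathbf 1^\perp)^K$. With probability tending to one, $\|G(P_k(0))-\gamma H\|\le p^{-1/2}$ for all $k$.*

*(iii) With probability tending to one, for all $a,k$ and all $x$ with $x_a-\max_{a'\ne a}x_{a'}\ge\zeta\ge0$,*
$$1-\operatorname{tr}(\Pi_aQ_k(x))/p\lesssim e^{-2\zeta/3}+p^{-1/3}.$$

*Proof.* (i) A $1$-Lipschitz function on a product of copies of $SO(d)$, with the Frobenius metric, has variance $O(1/d)$ [22, Chapter 5]. The map $O\mapsto O\Pi_1O^T$ has differential of norm at most $2/\sqrt p$.

(ii) For a Haar orthogonal matrix $O$, consider the process $\sum_{i\le ds,\,i'\le dt}O_{ii'}^2$. After centering, it converges to a continuous Gaussian process with covariance $2(s\wedge s'-ss')(t\wedge t'-tt')$ [23, Theorem 1.1]. Taking $t=1/K$ and increments in $s$ gives the covariance $\gamma H/K$ for each head.

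An off-diagonal entry of $P_k(0)$ has second moment $p(d-p)/(d(d-1)(d+2))$. Hence $\mathbb E\,G=\gamma H+O(1/p)$, and (i) gives the concentration.

(iii) In a basis adapted to the $\Pi_a$, realize $\operatorname{range}P_k(0)$ as the range of a $d\times p$ matrix $Y$ with independent $\mathcal N(0,1/p)$ entries and square blocks $Y_a$. The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ [24].

A union bound shows that, with probability tending to one, $\|Y\|\lesssim1$ and the first $p-n$ columns of every $Y_a$ have least singular value at least $n/(4p)$, for all $p^{2/3}\le n<p$. The range of $Q_k(x)$ then contains a subspace of dimension $p-n$ whose unit vectors are within $O(e^{-\zeta}p/n)$ of $\operatorname{range}\Pi_a$. The quantity to be bounded is therefore at most $n/p+O(e^{-2\zeta}p^2/n^2)$. Choose $n/p\asymp\max(e^{-2\zeta/3},p^{-1/3})$. ∎

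**The reduced loss.** For each subspace $a$, set $A_a^{(0)}=I$ and
$$v_{ak}^{(l)}=\tfrac1p\operatorname{tr}\big(P_kA_a^{(l)}\Sigma_aA_a^{(l)T}\big),\qquad M_{a,l}=c\Big(I+\eta\sum_kg(v_{ak}^{(l)})P_k\Big),\qquad A_a^{(l+1)}=M_{a,l}A_a^{(l)}.$$
Define
$$\ell_a=\tfrac1p\operatorname{tr}\big((A_a^{(L)}-\Pi_a)\Sigma_a(A_a^{(L)}-\Pi_a)^T\big).$$

**Lemma 2 (from softmax to gates).** *Uniformly on $\mathcal M$,*
$$\Big[\mathcal L-\sum_a\ell_a\Big]=\tilde O(1/N+1/p)=\mathsf{negl}\cdot g_0 .$$
*Moreover, for $B\in\{\Pi_a,I-\Pi_a\}$ and $l\le L$,*
$$\mathbb E\,\Big|\tfrac K{Np}\|BZ_a^{(l)}\|_F^2-\tfrac1p\operatorname{tr}\big(BA_a^{(l)}\Sigma_aA_a^{(l)T}\big)\Big|=\mathsf{negl}.$$

*Proof.* **Step 1: the loss as a function of bilinear forms.** Let $q$ list the $O(N^2)$ numbers $q_{ii'}^W=z_i^TWz_{i'}/p$, where $W$ ranges over formal words of length at most $2L+1$. By induction,
$$z_i^{(l)}=\sum_{n,W}\beta_{in}^{W,l}(q)\,Wz_n .$$
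Indeed, the logits of head $k$ are
$$S_{ii'}=b\sum_{n,n',W,W'}\beta_{in}^{W,l}\beta_{i'n'}^{W',l}\,q_{nn'}^{W^TP_kW'}.$$
Let $\sigma_{ii'}$ be their softmax over $i'$. The next layer multiplies all coefficients by $c$ and adds $c\eta\sum_{i'}\sigma_{ii'}\beta_{i'n}^{W,l}$ to the coefficient of $P_kWz_n$. These formulas define smooth functions of an arbitrary real vector $q$, and the sample loss is one such function $F(q)$.

Let $\|\cdot\|_{(4)}$ denote the sum of the absolute values of all partial derivatives of order at most four at $q$. It is submultiplicative up to a constant. The identity $\partial\sigma_{ii'}=\sigma_{ii'}(\partial S_{ii'}-\sum_n\sigma_{in}\partial S_{in})$ gives
$$\|\sigma_{ii'}\|_{(4)}\lesssim\sigma_{ii'}\big(1+\max_n\|S_{in}\|_{(4)}\big)^{C}.$$
The softmax weights sum to one. Induction on $l$ therefore bounds $\sum_{n,W}\|\beta_{in}^{W,l}\|_{(4)}$, and then $\|F\|_{(4)}$, by $(b(2+\|q\|_\infty))^C$.

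**Step 2: replacing the forms by their means.** Fix a unit-speed geodesic and let $\bar q=\mathbb Eq$. A centered Gaussian quadratic form has $L^n$ norm at most $n$ times its $L^2$ norm. Take $n\asymp\log N$ and use (5). In every fixed $L^n$ norm, this gives
$$\|q-\bar q\|_\infty+\|\dot q-\mathbb E\dot q\|_\infty=\tilde O(p^{-1/2}),\qquad\|\ddot q\|_\infty=\tilde O(1).$$
The means of $q,\dot q,\ddot q$ are bounded entrywise. By Wick's formula, the covariance of an entry of $q$ with an entry of $\ddot q$ is $O(\|W\|\|\ddot W'\|_*/p^2)=O(1/p)$.

The value and first two derivatives of the sample loss are
$$F(q),\qquad DF(q)[\dot q],\qquad D^2F(q)[\dot q,\dot q]+DF(q)[\ddot q].$$
Expand to first order in $(q,\dot q)$ around the means. The remainders have expectation $\tilde O(1/p)$. Every first-order term has mean zero except $D^2F(\bar q)[q-\bar q,\ddot q]$, whose mean is $\tilde O(1/p)$ by the covariance bound. Hence $[\mathcal L-F(\bar q)]=\tilde O(1/p)$.

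**Step 3: evaluating at the means.** For $i\in C_a$, we have $\bar q_{ii'}^W=\mathbf 1_{\{i=i'\}}\operatorname{tr}(W\Sigma_a)/p$. Expand $A_a^{(l)}=\sum_W\bar\beta_a^{W,l}W$. We claim that
$$\beta_{in}^{W,l}(\bar q)=\mathbf 1_{\{i=n\}}\bar\beta_a^{W,l}+\tilde O(1/N),$$
where all errors in this step are measured in $[\cdot]$.

The claim is trivial for $l=0$. If it holds at layer $l$, then $S_{ii'}=\mathbf 1_{\{i=i'\}}bv_{ak}^{(l)}+\tilde O(1/N)$, since the indices $n\notin\{i,i'\}$ contribute $N\cdot\tilde O(N^{-2})$. It follows that $\sigma_{ii}=g(v_{ak}^{(l)})+\tilde O(1/N)$ and that $\sigma_{ii'}=\tilde O(1/N)$ for $i'\ne i$. The coefficient update then gives the claim at layer $l+1$.

Substituting the claim into the loss gives $[F(\bar q)-\sum_a\ell_a]=\tilde O(1/N)$. The last assertion follows by applying Steps 1 and 3 to the displayed energy and using $\|q-\bar q\|_\infty=\tilde O(p^{-1/2})$. ∎

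**Lemma 3 (the gradient from one subspace).** *There is a constant $\mu\in(0,1/6)$ such that the following hold for each $a$.*

*(i) Suppose that all $g_{ak}$ are negligible, as they are when $\max_km_{ak}\le1-\mu$. Then $A_a^{(l)}=c^lI+\mathsf{negl}$, and*
$$\ell_a=\mathrm{const}-\sum_kf(m_{ak})+R_a,\qquad[R_a]\le\mathsf{negl}\cdot\max_kg_{ak},\qquad|\nabla_kR_a|\le\mathsf{negl}\cdot g_{ak}.$$

*(ii) Suppose that $m_{ak}\ge1-\mu$ and $m_{aj}\le2/3$ for all $j\ne k$. Then*
$$[\ell_a-\bar\ell(m_{ak})]=\tilde O\Big(\sum_{j\ne k}g_{aj}\Big),\qquad|\nabla_j\ell_a|=\tilde O(g_{aj})\quad(j\ne k).$$
*Here $\bar\ell$ is a scalar function with $\bar\ell(1)=(K-1)\delta^2c^{2L}$. On $[1-\mu,1]$, it satisfies $\bar\ell',\bar\ell''=\tilde O(1)$ and $-\bar\ell'(m)\gtrsim g(v(m))$.*

*(iii) If in addition $1-m_{ak}$ is negligible, then $A_a^{(l)}=\Pi_a+c^l(I-\Pi_a)+\mathsf{negl}$, and*
$$\nabla_j\ell_a=h'(m_{aj})V_a(P_j)+\mathsf{negl}\cdot g_{aj}\qquad(j\ne k).$$

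*Proof.* Drop the index $a$, and write $g_k^{(l)}=g(v_k^{(l)})$, $g_k=g_k^{(0)}$ and $A=A^{(L)}$. Both $\ell$ and $v_k^{(l)}$ are polynomials in the preceding gates, and their coefficients are combinations of normalized traces of words. By induction, $[v_k^{(l)}]=\tilde O(1)$ and $[g_k^{(l)}]=\tilde O(g_k^{(l)})$.

Let $D$ be the derivative in a unit direction that moves only head $j$, and let $\bar g_j=\max_lg_j^{(l)}$. For $k\ne j$, we have $|Dv_k^{(l)}|\lesssim\sum_{l'<l}|DM_{l'}|$. A second induction gives
$$|DM_l|=\tilde O(\bar g_j),\qquad Dg_k^{(l)}=\tilde O(g_k^{(l)}\bar g_j)\quad(k\ne j).\tag{7}$$
We will also use
$$D\ell=\frac2p\sum_l\operatorname{tr}\big(\Sigma(A-\Pi)^TM_{L-1}\cdots M_{l+1}(DM_l)M_{l-1}\cdots M_0\big).\tag{8}$$

(i) Inductively, $A^{(l)}=c^lI+\mathsf{negl}$ and $v_k^{(l)}=c^{2l}v(m_k)+\mathsf{negl}$. Since $v\ge\delta^2$, this gives $g_k^{(l)}\le\mathsf{negl}\cdot g_k$ for $l\ge1$.

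In the polynomial $\ell$, the monomial $g_k$ has coefficient $2\eta c^L(c^Lv(m_k)-m_k)$, so it contributes $-f(m_k)$. Every other nonconstant monomial contains a later gate or at least two gates. This proves the bound on $[R]$.

In (8), replace the undifferentiated $M_{l'}$ by $cI$ and $\Sigma(A-\Pi)^T$ by $c^L\Sigma-\Pi$. By (7), the error is $\mathsf{negl}\cdot g_j$. Up to the same error, $\sum_lDM_l=c\eta D(g_jP_j)$. Hence $D\ell=-Df(m_j)+\mathsf{negl}\cdot g_j$.

(ii) Write $m=m_k$. If the other heads are removed, $A^{(l)}$ becomes $B_l=\phi_lP_k+c^l(I-P_k)$, where
$$\phi_0=1,\qquad\phi_{l+1}=c\big(1+\eta g(\phi_l^2v(m))\big)\phi_l .$$
The $\phi_l$ lie in $[c^l,1]$, are nonincreasing in $l$, and are nondecreasing in $m$. Since $|P_k-\Pi|\le\sqrt{2\mu}$, for $l\ge1$ and $j\ne k$ we have
$$\tfrac1p\operatorname{tr}(P_jB_l\Sigma B_l)\le m_j+c^2\delta^2(1-m_j)+O(\sqrt\mu)\le v(m_j)-(1-c^2)\delta^2/4,$$
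provided that $\mu$ is small. Induction on $l$ now gives $g_j^{(l)}\le\mathsf{negl}\cdot g_j$ for $l\ge1$, together with
$$\big[g_k^{(l)}-g(\phi_l^2v(m))\big]=\tilde O\Big(\sum_{j\ne k}g_j\Big).$$
With (7) and (8), this proves both estimates, where $\bar\ell$ is the loss of $B_L$. Writing $\phi=\phi_L$, we have
$$\bar\ell(m)=(\phi^2-c^{2L})v(m)-2(\phi-c^L)m+(1-c^L)^2+(K-1)\delta^2c^{2L},$$
$$\bar\ell'(m)=(\phi-c^L)\big((\phi+c^L)(1-\delta^2)-2\big)+2\phi'\,(\phi v(m)-m).$$
The first term of $\bar\ell'$ is at most $-2\delta^2\eta c^Lg(v(m))$. For the second term, note that
$$1-\phi_1=c\eta\big(\tau-g(v(m))\big)\ge c\eta\tau(1-\tau)\big(1-e^{-\kappa(1-m)}\big)\ge1-m .$$
The last inequality holds on $[1-\mu,1]$ by concavity, if $\mu<c\eta\tau(1-\tau)$ and $N$ is large. Thus $\phi v\le\phi_1\le m$, and the second term is nonpositive.

(iii) Now $g_k^{(l)}=\tau+\mathsf{negl}$, so $M_l=\Pi+c(I-\Pi)+\mathsf{negl}$ and $\Sigma(A-\Pi)^T=c^L\delta^2(I-\Pi)+\mathsf{negl}$. By (7) and (8),
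$$D\ell=\frac{2c^{2L-1}\delta^2}p\sum_l\operatorname{tr}\big((I-\Pi)DM_l\big)+\mathsf{negl}\cdot g_j .$$
The terms $Dg_k^{(l)}$ are multiplied by the negligible number $1-m_k$. The later gates of head $j$ and the gates of all remaining heads contribute $\mathsf{negl}\cdot g_j$. The term $c\eta D(g_jP_j)$ contributes $Dh(m_j)$. ∎

### A.2 Symmetry Breaking and Competition

In this subsection, assume $r_0>0$. Define
$$\lambda=\gamma f''(1/K)=(1+O(1/\kappa))\,2\eta c^Lr_0\gamma\kappa^2g_0,\qquad T=\frac{\log p}\lambda .$$
We use the slow time $s=\lambda t$ and the coordinates $y_{ak}=m_{ak}-1/K$ and $u_{ak}=\kappa y_{ak}$. The vectors $y_k$ and $u_k$ lie in $\mathbf 1^\perp$.

Call a head *settled* on $a$ if $1-m_{ak}$ is negligible. Call it *regular* if $P_k=Q_k(x)+\mathsf{negl}$ for some $x=o(1)$. On the event in Lemma 1(ii), a regular head has $G(P_k)=\gamma H+o(1)$.

Let $\mathcal T\subsetneq[K]$ be a set of *taken* subspaces, and call the others *free*. With $\theta=c^L\delta^2(1-1/K)/r_0$, put
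$$w_a^{\mathcal T}(u)=e^{u_a}\quad(a\notin\mathcal T),\qquad w_a^{\mathcal T}(u)=-\theta e^{u_a}\quad(a\in\mathcal T).$$
Suppose that Lemma 3(iii) applies to the taken subspaces and Lemma 3(i) to the free ones. By Lemmas 2 and 3, a head with bounded $u_j$ obeys
$$\frac{dP_j}{ds}=\frac1{\gamma\kappa}\sum_a\big(w_a^{\mathcal T}(u_j)+O(1/\kappa)\big)V_a(P_j)+\mathsf{negl}.\tag{9}$$
Up to an error $O(1/\kappa+\|G(P_j)-\gamma H\|)$, the vector $u_j$ therefore solves
$$\frac{du}{ds}=Hw^{\mathcal T}(u).\tag{10}$$

Equation (10) defines a limiting *race*. Start with $\mathcal T=\emptyset$ and one solution for each head. When the first solution blows up, remove its head, add its largest free coordinate to $\mathcal T$, and continue with the remaining heads. Call a starting point *generic* if, in every round, each remaining head has distinct free coordinates and the blow-up times are distinct.

**Lemma 4 (the race).** *Suppose that the free coordinates of $u(0)$ are distinct, and let $u_a(0)$ be the largest. Then (10) preserves their order and blows up in finite time. At the blow-up time, $u_a\to\infty$ and $u_a-u_{a'}\to\infty$ for all $a'\ne a$. Moreover, almost every starting point of the race is generic.*

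*Proof.* We have $\frac d{ds}(u_a-u_{a'})=w_a^{\mathcal T}-w_{a'}^{\mathcal T}$. Hence the free coordinates keep their order, and all gaps $u_a-u_{a'}$ increase. It follows that $w_a^{\mathcal T}-w_{a'}^{\mathcal T}\asymp e^{u_a}$, with constants depending on $u(0)$. Averaging over $a'$ gives $du_a/ds\asymp e^{u_a}$.

The coordinates sum to zero and are at most $u_a+O(1)$, so the solution exists while $u_a$ is bounded. Thus $u_a$ blows up in finite time, and the gaps grow at comparable rates.

Let $B_t$ be the set of points with blow-up time $t$. For $0<s<t$, the flow maps $B_t$ into $B_{t-s}$ by a local diffeomorphism. If $B_t$ had positive measure, then uncountably many disjoint sets would have positive measure, which is impossible.

By Fubini's theorem, ties in any one round therefore have measure zero. For each fixed starting point of the winner, the other heads are carried to the next round by a local diffeomorphism. Null sets thus pull back to null sets, and induction on the rounds finishes the proof. ∎

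Put $\omega=\sqrt{\log\kappa}$, $s_*=\log(p/\kappa)$ and $s_0=s_*-\omega$.

**Lemma 5 (symmetry breaking).** *In probability,*
$$\sup_{s\le s_0}\|pe^{-s}y(s)-\Xi_N\|\to0 .$$
*With probability tending to one, every head is regular at time $s_0$, with $x=O(1/\kappa)$.*

*Proof.* On the set $\max|y_{ak}|\le2/\kappa$, Lemmas 2 and 3(i) give
$$\mathcal L=\mathrm{const}-\sum_{a,k}f(m_{ak})+R,\qquad[R]\le\mathsf{negl}\cdot g_0 .$$
Multiply $R$ by a smooth cutoff in $\kappa y$ that is supported in this set, is symmetric in $a$, and equals one when $\max|y_{ak}|\le1/\kappa$. Let $\mathcal E$ be $-1/\lambda$ times the gradient of the product. The field $\mathcal E$ and its covariant derivative are bounded on all of $\mathcal M$ by a negligible number $\epsilon_N$, which we take to be at least $p^{-1/2}$.

Let $\Gamma(y)=(f'(1/K+y)-f'(1/K))/\lambda$, applied entrywise to vectors. For $|y|\le2/\kappa$, it satisfies $\gamma\Gamma'(y)=1+O(\kappa|y|)$. Since $\sum_aV_a=0$, the flow in the region where the cutoff equals one is
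$$dP_k/ds=\sum_a\Gamma(y_{ak})V_a(P_k)+\mathcal E_k .$$

**An auxiliary system.** We modify this equation so that its dependence on $P(0)$ can be bounded on all of $\mathcal M$. Let $\operatorname{clip}_\rho$ be a smooth entrywise map that is $1$-Lipschitz, is bounded by $2\rho$, and equals the identity on $[-\rho,\rho]$. Set
$$\rho(s)=e^{s+\omega/2}/p,\qquad\bar\rho(s)=\kappa\rho(s)+\sqrt{\epsilon_N},\qquad\hat y=\operatorname{clip}_{\rho(s)}y .$$
Then $\kappa\rho(s_0)=e^{-\omega/2}$ and $\int_0^{s_0}\bar\rho=o(1)$. Treat $P$ and $y$ as separate unknowns with their original initial values, and solve
$$\frac{dP_k}{ds}=\sum_a\Gamma(\hat y_{ak})V_a(P_k)+\mathcal E_k,\qquad\frac{dy_k}{ds}=y_k+\Psi_k,\tag{11}$$
where
$$\Psi_k=H\big(\gamma\Gamma(\hat y_k)-\hat y_k\big)+H\operatorname{clip}_{\bar\rho}\!\big(G(P_k)-\gamma H\big)\,\Gamma(\hat y_k)+\big(\langle V_a(P_k),\mathcal E_k\rangle\big)_a .$$

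Let $J_P$ and $J_y$ be the derivatives of the solution in a unit direction of $P(0)$. The corresponding derivative of $\Psi$ is $O(\bar\rho\,(|J_P|+\|J_y\|))$. Covariant differentiation of (11) gives
$$\frac d{ds}|J_P|\le C\|J_y\|+C\bar\rho|J_P|,\qquad\frac d{ds}\|J_y\|\le\|J_y\|+C\bar\rho\,(|J_P|+\|J_y\|).\tag{12}$$
Hence $\max(\|J_y\|,|J_P|/C)$ grows at rate at most $1+O(\bar\rho)$, and so it is $O(e^s)$. As a function of $P(0)$, each entry of $\Psi(s)$ therefore has gradient $O(\bar\rho(s)e^s)$.

**Cancellation.** Conjugation by an orthogonal matrix that permutes the true subspaces preserves the loss and the law of $P(0)$. It also permutes the coordinates of $\Psi_k$. These coordinates sum to zero, so $\mathbb E\Psi_k(s)=0$. Lemma 1(i) now gives $\mathbb E\|\Psi(s)\|\lesssim\bar\rho(s)e^s/p$. Consequently,
$$\mathbb E\sup_{s\le s_0}\|pe^{-s}y(s)-\Xi_N\|\le p\int_0^{s_0}e^{-s}\,\mathbb E\|\Psi(s)\|\,ds=o(1).$$

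**Removing the modification.** Since $\Xi_N$ is tight, with probability tending to one we have $\|y(s)\|\le\rho(s)$ for all $s\le s_0$. Also, $|P(s)-P(0)|\lesssim\rho(s)+\epsilon_Ns$. By Lemma 1(ii), $\|G(P_k(s))-\gamma H\|\le\bar\rho(s)$.

No clipping is active on this event. Then $y=m(P)-1/K$, because the two sides have the same initial value and derivative, and (11) is the true flow. Regularity follows from (6), since $\int_0^{s_0}\rho\le1/\kappa$ and $\epsilon_Ns_0$ is negligible. ∎

The next lemma is deterministic. It concerns a sequence of trajectories, indexed by $N$, whose initial points satisfy the bounds in Lemma 1(ii) and (iii). We say that the sequence is in *state* $(\mathcal T,(\bar u_j)_j)$ at slow times $s_N$ if two conditions hold. First, each $a\in\mathcal T$ has one head settled on it. Second, every other head $j$ is regular and satisfies $u_j(s_N)\to\bar u_j$.

**Lemma 6 (one round).** *Suppose that the flow is in a generic state at times $s_N$, and that the next round of the race has duration $\bar s$. Then the flow is in the next state of the race at some times $s_N+\bar s+o(1)$.*

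*Proof.* Let head $k$ and subspace $a$ win the round. We work for slow time at most $\bar s+1$, and only while the following two conditions hold:

- Every initially settled head has overlap at least $1-1/\kappa$ with its subspace.
- Every other overlap, except $m_{ak}$, is at most $1/K+\kappa^{-1/2}$.

The estimates below show that neither condition fails before the round ends. Under these conditions, Lemma 3(i) or (ii) applies to each subspace, and the overlaps in the second condition have gates $\tilde O(g_0)$.

**Step 1: settled heads remain settled.** By Lemmas 2 and 3, a head $j$ settled on $a'$ obeys $\dot P_j=wV_{a'}+\mathcal E$, with $w\gtrsim1$ and $|\mathcal E|=\tilde O(g_0)$. Thus
$$\dot m_{a'j}\ge w|V_{a'}|^2-|V_{a'}||\mathcal E|\ge-|\mathcal E|^2/(4w).$$
The elapsed time is $O(1/\lambda)$, so $m_{a'j}$ decreases by at most $\tilde O(g_0)$. Lemma 3(iii) therefore applies throughout to the taken subspaces.

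**Step 2: approaching the blow-up.** By (9), (6) and Grönwall's inequality, the remaining heads stay regular and follow (10) on compact subintervals of $[0,\bar s)$. Define
$$\Delta=\min_{a'\ne a}(u_{ak}-u_{a'k}).$$
By Lemma 4 and a diagonal argument, there are times $s_N'=s_N+\bar s-o(1)$ at which $u_{ak}\to\infty$ and $\Delta\to\infty$. We choose them so that head $k$ is still regular and $\|u_k\|\le\log\kappa$ up to time $s_N'$.

**Step 3: the winner settles.** From $s_N'$ onward, let $w=f'(m_{ak})$ if $m_{ak}\le1-\mu$, and let $w=-\bar\ell'(m_{ak})$ otherwise. While $\Delta\ge0$, we have $m_{ak}\ge1/K$ and $r(m_{ak})\ge r_0$. Thus $w\gtrsim\kappa g_{ak}$ in the first case, and $w\gtrsim g_{ak}$ in the second. Each other subspace contributes a coefficient $O(\kappa g_{a'k})$.

Introduce the clock $\zeta=\int w\,dt$, starting from zero at $s_N'$. Lemmas 2 and 3 give
$$\frac{dP_k}{d\zeta}=V_a(P_k)+\sum_{a'\ne a}\chi_{a'}V_{a'}(P_k)+\mathsf{negl},\tag{13}$$
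where $|\chi_{a'}|\lesssim e^{-\Delta}$ in the first case and $|\chi_{a'}|\lesssim\kappa e^{-\Delta}$ in the second.

Fix a small constant $\zeta_0>0$. For $\zeta\le\zeta_0$, we have $G(P_k)=\gamma H+O(\zeta_0)+o(1)$. On this interval, it follows that
$$m_{ak}\le2/3,\qquad\frac{dm_{ak}}{d\zeta}\ge\frac\gamma4,\qquad\frac{dm_{a'k}}{d\zeta}\le0\quad(a'\ne a).$$
In particular, $\Delta\ge\kappa\gamma\zeta_0/4$ at $\zeta_0$.

After $\zeta_0$, the $\chi_{a'}$ are negligible as long as $\Delta\ge\kappa\gamma\zeta_0/8$. The signs $G_{aa}\ge0\ge G_{aa'}$ then give $dm_{ak}/d\zeta\ge-\mathsf{negl}$ and $dm_{a'k}/d\zeta\le\mathsf{negl}$. Hence this lower bound on $\Delta$ persists for $\zeta\le\log N$.

Stop at $\zeta_1=\nu_1\log N$, where $\nu_1\in(0,1)$ is a small constant. Applying (6) to (13) gives
$$|P_k-Q_k(x)|\le N^{6\nu_1}\cdot\mathsf{negl},\qquad x_a=\zeta_1+o(1),\qquad x_{a'}=o(1)\quad(a'\ne a).$$
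The exponent of this negligible term does not depend on $\nu_1$, so the product is negligible for small $\nu_1$. By Lemma 1(iii), head $k$ is now settled on $a$.

**Step 4: the other heads barely move during Step 3.** We have $ds=\lambda\,d\zeta/w$. The interval $[0,\zeta_0]$ takes slow time
$$O\Big(\int_0^{\zeta_0}\kappa\,e^{-u_{ak}(s_N')-\kappa\gamma\zeta/4}\,d\zeta\Big)=o(1).$$
During this interval, Lemma 3(i) still applies to $a$, so the other unsettled heads obey (9). Their limiting solutions remain bounded slightly beyond $\bar s$, by genericity.

On $[\zeta_0,\zeta_1]$, we have $w\gtrsim g_0e^{\kappa\gamma\zeta_0/8}$, so this interval takes negligible slow time. The other unsettled heads have speed $\tilde O(g_0/\lambda)=\tilde O(1)$ in slow time, and they move a negligible distance. They therefore remain regular and have the limits prescribed by the race. ∎

### A.3 Exact Convergence

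This subsection makes no assumption on the sign of $r_0$. Fix $\pi$ and write $m_k=m_{\pi(k)k}$. Let $\mathcal C$ be the set of critical points of $\mathcal L$, other than $P^\pi$, at which $\min_km_k\ge1-1/\kappa$.

**Lemma 7.** *For large $N$, the following hold.*

*(i) A trajectory that comes within negligible distance of $P^\pi$ stays within negligible distance forever.*

*(ii) The set $\mathcal C$ is compact. There is a constant $\lambda_0>0$ such that, on $\mathcal C$, the operator $-\operatorname{Hess}\mathcal L$ has an eigenvalue at least $4\lambda_0$ and none in $(\lambda_0,4\lambda_0)$.*

*(iii) The initial points whose trajectories approach $\mathcal C$ as $t\to\infty$ form a null set.*

*Proof.* (i) On the region $\min_km_k\ge1-2/\kappa$, Lemmas 2 and 3(ii) give
$$\mathcal L=\sum_k\bar\ell(m_k)+E,\qquad[E]=\mathsf{negl},\qquad1\lesssim-\bar\ell'(m_k)=\tilde O(1).\tag{14}$$
The excess loss $\mathcal L-\mathcal L(P^\pi)$ starts negligible and cannot increase. By (14), it bounds a constant multiple of $\sum_k(1-m_k)$ up to a negligible error. The trajectory therefore stays in the region and within negligible distance of $P^\pi$.

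(ii) The point $P^\pi$ is critical. Indeed, conjugation by $I-2\Pi_{\pi(k)}$ preserves $\mathcal L$, fixes $P^\pi$, and negates the tangent space of head $k$. Hence $\nabla E(P^\pi)=0$ as well.

Let $P\in\mathcal C$, and let $\vartheta_{ki}\in[0,\pi/2]$ be the principal angles between $P_k$ and $\Pi_{\pi(k)}$. Then $m_k=\frac1p\sum_i\cos^2\vartheta_{ki}$. Varying one angle $\vartheta$ traces a closed geodesic at speed $\sqrt{2/p}$. This geodesic stays in the region of (14), and $|d^2E/d\vartheta^2|\le\mathsf{negl}/p$ along it. By periodicity, $|dE/d\vartheta|\le\mathsf{negl}/p$ too. Criticality thus gives $\sin2\vartheta_{ki}=\mathsf{negl}$, so every angle is negligibly close to $0$ or to $\pi/2$.

Suppose that all angles are close to zero. The geodesic from $P^\pi$ to $P$, parameterized by $[0,1]$, has squared length $D^2=\frac2p\sum\vartheta_{ki}^2>0$. At its endpoint, the derivative of $\sum_k\bar\ell(m_k)$ is
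$$\frac1p\sum_{k,i}\big(-\bar\ell'(m_k)\big)\vartheta_{ki}\sin2\vartheta_{ki}\gtrsim D^2 .$$
The derivative of $E$ has size at most $\mathsf{negl}\cdot D^2$, which contradicts criticality. Hence some angle is close to $\pi/2$. In particular, $P^\pi$ is an isolated critical point, and $\mathcal C$ is compact.

Write a tangent vector at $P_k$ as a block $B:\operatorname{range}P_k\to\ker P_k$. Its squared length is $2\|B\|_F^2/p$, and the Hessian of $m_k$ on it equals
$$\tfrac2p\big(\operatorname{tr}(\Pi_{\pi(k)}BB^T)-\operatorname{tr}(\Pi_{\pi(k)}B^TB)\big).$$
The eigenvalues are therefore of the form $\sin^2\vartheta_{ki'}-\cos^2\vartheta_{ki}$ or $-\cos^2\vartheta_{ki}$. All are negligibly close to $\{-1,0,1\}$, and for some $k$ one of them is close to $1$. Also, $|\nabla m_k|^2=\frac1{2p}\sum_i\sin^22\vartheta_{ki}$ is negligible. The spectral claim now follows from (14).

(iii) Fix $N$; constants in this part may depend on it. Extend $\psi=-\mathcal L$ to a Euclidean neighborhood of $\mathcal M$ by nearest-point projection. At critical points, this adds only zero eigenvalues to the Hessian. Near $\mathcal C$, the spectrum of $\nabla^2\psi$ avoids $[2\lambda_0,3\lambda_0]$. The spectral projection $\Theta$ onto the eigenvalues above this gap is smooth there.

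Let $P(t)$ and $P'(t)$ be trajectories that stay within distance $\epsilon$ of $\mathcal C$ for all $t\ge0$. Put $X=P'-P$ and
$$\mathcal Q=|\Theta(P)X|^2-|(I-\Theta(P))X|^2 .$$
While $|X|\le\rho$, we have $\dot X=\nabla^2\psi(P)X+O(\rho|X|)$ and $\frac d{dt}\Theta(P)=O(\epsilon)$. For small $\rho$ and $\epsilon$, this gives
$$\dot{\mathcal Q}\ge6\lambda_0|\Theta X|^2-4\lambda_0|(I-\Theta)X|^2-O(\rho+\epsilon)|X|^2\ge5\lambda_0\mathcal Q .$$
If $\mathcal Q(0)>0$ and $|X(0)|<\rho$, then $|X|$ reaches $\rho$ while $\mathcal Q>0$. At that time, $|\nabla\psi(P')-\nabla\psi(P)|\ge\lambda_0\rho$. Both gradients are $O(\epsilon)$, so this is impossible when $\epsilon$ is small compared with $\rho$.

Consider the closed set of points whose trajectories stay within $\epsilon$ of $\mathcal C$. We have shown that, at each of its points, this set misses the truncated open cone $\{\mathcal Q>0,\ |X|<\rho\}$. For small $\epsilon$, the cone contains a direction tangent to $\mathcal M$. The set thus has no Lebesgue density point and is null. Its preimages under the flow at integer times are null as well, which proves (iii). ∎

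### A.4 Proof of Theorem 1

**Part (i).** Every $M_{a,l}$ is symmetric and satisfies $M_{a,l}\succeq cI$. In addition, $M_{a,0}^2\succeq c^2(I+2\eta\sum_kg_{ak}P_k)$. Therefore
$$\ell_a=|(A_a^{(L)}-I)\Pi_a|^2+\delta^2|A_a^{(L)}(I-\Pi_a)|^2\ge|(A_a^{(L)}-I)\Pi_a|^2+\bar\ell(1)+\sum_kh(m_{ak}).$$
By (14), $\mathcal L(P^\pi)=K\bar\ell(1)+\mathsf{negl}$. At a global minimizer, Lemma 2 then shows that $|(A_a^{(L)}-I)\Pi_a|^2$ and all $h(m_{ak})$ are $O(N^{-\nu'})$ for some $\nu'>0$.

If $g_{ak}\le N^{-\nu'/2}$ for all $k$, then Lemma 3(i) gives $A_a^{(L)}=c^LI+\mathsf{negl}$, a contradiction. So each $a$ has a head with $g_{ak}>N^{-\nu'/2}$, and the bound on $h$ gives $1-m_{ak}\lesssim N^{-\nu'/2}$. These heads are distinct, and the minimizer is negligibly close to some $P^\pi$. By Lemma 7(ii), it equals $P^\pi$. All the points $P^\pi$ have the same loss.

**Part (ii).** We use Lemmas 1 and 5 and Skorokhod's representation theorem. We may assume that, almost surely, $\Xi_N\to\Xi$, the error in Lemma 5 tends to zero, and the events in both lemmas hold for all large $N$. Then $e^\omega u(s_0)\to\Xi$.

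On $\mathbf 1^\perp$, the field $Hw^\emptyset(u)$ is analytic and equals $u+O(\|u\|^2)$. Its linear part has all eigenvalues equal to one. Poincaré's linearization theorem [25, Chapter 5] therefore gives an analytic local diffeomorphism $\Lambda(u)=u+O(\|u\|^2)$ that conjugates its flow to multiplication by $e^s$.

Choose an integer $n$ so large that every $e^{-n}\Xi_k$ lies in a small ball on which $\Lambda^{-1}$ is defined. The solution of (10) started from $u_k(s_0)$ has the value
$$\Lambda^{-1}\big(e^{\omega-n}\Lambda(u_k(s_0))\big)\to\Lambda^{-1}(e^{-n}\Xi_k)$$
at time $s_*-n$. On this interval, (9) and (6) show that the heads stay regular and that the error in (10) is $O(\omega/\kappa)$. Its total effect is $O(e^{C\omega}\omega/\kappa)=o(1)$. Thus, at time $s_*-n$, the flow is in the state $(\emptyset,(\Lambda^{-1}(e^{-n}\Xi_k))_k)$.

This state is almost surely generic, by Lemma 4, because $\Xi$ has a density and there are countably many choices of $n$. Apply Lemma 6 a total of $K$ times. At slow time $s_*+O(1)=(1+o(1))\log p$, the heads are settled on distinct subspaces. None of the exponents in the negligible terms depends on $\Xi$.

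Lemma 7(i) now gives the bound for $t\ge(1+\varepsilon)T$. Lemma 5 gives the bound for $t\le(1-\varepsilon)T$. The limit set of the gradient flow is a connected set of critical points, so it either equals $\{P^\pi\}$ or lies in $\mathcal C$. By Lemma 7(iii), the second case has probability zero.

**Part (iii).** When $r_0<0$, we have $-f''\asymp\kappa^2g_0$ on $|m-1/K|\le1/\kappa$. The linear terms cancel because $\sum_ay_{ak}=0$. On the set $\max|u_{ak}|\le1$, Lemmas 2 and 3(i) therefore give
$$\mathcal L=\mathrm{const}+g_0\big(\Phi(u)+\mathsf{negl}\big),\qquad\Phi(u)\asymp\|u\|^2 .$$
By Lemma 1(ii), $u(0)=\kappa\Xi_N/p$ is negligible with probability tending to one. Since the loss cannot increase, $u(t)$ remains negligible for all $t$. ∎

## B Proofs of the Corollaries

**Proof of Corollary 1.** In case (ii), Lemmas 2 and 3(iii) show that the normalized signal and noise energies at layer $l$ converge in probability to $1$ and $(K-1)\delta^2c^{2l}$. In case (iii), Lemma 3(i) gives the limits $c^{2l}$ and $(K-1)\delta^2c^{2l}$. Taking ratios proves both claims. ∎

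**Proof of Corollary 2.** The proof of Lemma 2 shows that $[\mathcal L]=\tilde O(1)$ and that each unit directional derivative of the sample loss has second moment $\tilde O(1)$. Since $\dim\mathcal M=O(p^2)$, a sample gradient has second moment $\tilde O(p^2)$.

There are at most $p^5$ steps. By Chebyshev's inequality and a union bound, all minibatch gradients have error at most $p^{-3}/2$ with probability $1-\tilde O(1/p)$. On this event, the geodesic interpolation of the iterates solves
$$\dot P=-\nabla\mathcal L(P)+\xi(t),\qquad|\xi(t)|\le p^{-3}.$$

This perturbation is absorbed by the errors $\mathsf{negl}\cdot g_0$ behind (9) and Lemma 6. In Lemma 7(i), it raises the loss at rate at most $|\xi|^2/4$, which has a negligible effect over time $O(T)$.

It remains to check Lemma 5. Fix the realized path $\xi$. For $\chi\in[0,1]$, add to $\mathcal E$ in (11) the tangent projection of $\chi\xi/\lambda$. This field has size $O(p^{-2})$ and covariant derivative $O(p^{-3/2})$. Differentiating in $\chi$ gives (12) with zero initial data and forcing $O(p^{-2})$. Hence $pe^{-s}y(s)$ changes by $O(1/p)$ uniformly, and the conclusion of Lemma 5 is unchanged.

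The finite-time part of the proof of Theorem 1(ii) now applies, and so does the proof of Corollary 1. ∎
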